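# The computational complexity of Fisher efficiency in energy-based models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy-based models are usually fitted by pseudolikelihood or score matching, which avoid the normalizing constant at the price of a larger variance. Whether some polynomial-time estimator attains the Cramér–Rao bound has remained open, because the NP-hardness of maximum likelihood says nothing about other estimators or about data drawn from the model. We show that this question has a complete problem and an all-or-nothing answer. For the external field of a bounded-degree Ising model on $d$ spins, pseudolikelihood is within a factor $O(d)$ of the bound. Anywhere above the tree uniqueness threshold, a polynomial-size estimator with factor $d^{1-\varepsilon}$ can be converted into a fully efficient one for all well-conditioned exponential families with computable statistics and a root-$n$ pilot. We then locate this problem in average-case complexity. Such an estimator would rule out one-way functions, solve UP on average, and give every energy-based model a polynomial-size generator. Conversely, it exists, even for worst-case models, if $\Sigma_2^p$ is easy on average.

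## 1 Introduction

Fitting an exponential family $P_\vartheta(x)\propto\exp\{h(x)+\langle\vartheta,T(x)\rangle\}$ to $n$ independent observations has a textbook solution. Write $\mu(\vartheta)$ and $I(\vartheta)$ for the mean and covariance of $T$, and $\bar T$ for its sample mean. The maximum likelihood estimator solves $\mu(\vartheta)=\bar T$. It is Fisher efficient, meaning that its asymptotic covariance is the Cramér–Rao bound $I(\vartheta)^{-1}/n$ (van der Vaart, 1998).

In Markov random fields and other energy-based models, $h$ and $T$ are cheap to evaluate but $\mu$ is a sum of exponentially many terms. If the model can be simulated, Monte Carlo methods recover the efficiency of maximum likelihood (Geyer and Thompson, 1992). Otherwise one uses pseudolikelihood (Besag, 1975), score matching (Hyvärinen, 2005) or a related loss. The resulting increase in variance has been studied one method at a time (Besag, 1977; Dillon and Lebanon, 2010; Koehler et al., 2023). This leaves the question, raised by Shah et al. (2021) for truncated exponential families, of whether a single estimator can be both polynomial-time and Fisher efficient.

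The known lower bounds do not decide it. Inverting $\mu$ is NP-hard (Bresler et al., 2014; Montanari, 2015), and so is evaluating the likelihood (Pabbaraju et al., 2023). An estimator, however, sees the whole sample, and samples may reveal the solutions that make these problems hard. The closest result is due to Risteski and Vuong (2026), who show under cryptographic assumptions that generating new samples from an Ising model can be hard even when its parameters and data are given. An estimator is not required to generate anything.

Our analysis starts from Le Cam's one-step estimator $\hat\vartheta=\tilde\vartheta+\hat I^{-1}(\bar T-\hat\mu)$. Here $\tilde\vartheta$ is a pilot estimate, $\hat I$ is the sample covariance of $T$, and $\hat\mu$ approximates $\mu(\tilde\vartheta)$. Its error is

$$
\hat\vartheta-\vartheta=\underbrace{I(\vartheta)^{-1}(\bar T-\mu(\vartheta))}_{\text{Sampling Error}}+\underbrace{r_n}_{\text{Linearization Error}}+\underbrace{\hat I^{-1}(\mu(\tilde\vartheta)-\hat\mu)}_{\text{Integration Error}}. \tag{1}
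$$

The first term has the optimal covariance and the second is of lower order. Efficiency therefore depends on computing the mean of a *known* distribution, with the help of $n$ samples, to an accuracy better than $n^{-1/2}$. We call this task variance reduction.

We prove three results. First, variance reduction is equivalent to Fisher efficiency, and a very small estimation problem is complete for both. This problem is to estimate the external field of a bounded-degree Ising model, above the uniqueness threshold, within a factor $d^{1-\varepsilon}$ of the Cramér–Rao bound. Hence either pseudolikelihood is optimal in the worst case up to $d^{o(1)}$, or no efficiency need be lost at all. This dichotomy uses no complexity assumption.

Second, variance reduction would solve every NP search problem with few witnesses on almost all instances that have a unique witness. The existence of any one-way function therefore answers the question in the negative, at every polynomial sample size. So does average-case hardness of UP, which is not known to yield any cryptography. The difficulty is that the reduction must supply many more samples than the model has bits, and these assumptions offer no trapdoor with which to produce them.

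Third, some average-case assumption is necessary. If $\Sigma_2^p$ is easy on average, then efficient estimators exist even for worst-case models.

## 2 Setup and error decomposition

### 2.1 Setup and notation

An *algorithm* is a family of randomized Boolean circuits of polynomial size. This covers polynomial-time procedures. It also covers polynomial-size neural networks that read the model and the data, however they were trained. Real numbers and probabilities are computed to polynomially many digits, and we suppress the exponentially small errors this causes. We write $1\pm\eta$ for a factor in $[1-\eta,1+\eta]$.

An *exponential family of size* $s\ge2$ has a nonempty support $\mathcal X\subseteq\{0,1\}^{s'}$ and $p$ parameters, where $s',p\le s$. A circuit of size at most $s$ decides $\mathcal X$ and computes $h$ and $T$, and $|h|,\|T\|\le s$. A parameter is *regular* if $\|\vartheta\|\le s$ and all eigenvalues of $I(\vartheta)$ are at least $1/s$. A *pilot* is a random vector $\tilde\vartheta$, independent of the second half of the sample, such that $\|\tilde\vartheta-\vartheta\|\le s\log n/\sqrt n$ with probability at least $1-n^{-5}$.

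**Definition 2.1.** *Fisher efficiency is feasible* if there are $\alpha>0$, $k_0$ and an algorithm with the following property. Given a family of size $s$, a sample of size $n\ge s^{k_0}$ from a regular $\vartheta$, and a pilot, it returns $\hat\vartheta$ such that
$$\|\hat\vartheta-\vartheta-I(\vartheta)^{-1}(\bar T-\mu(\vartheta))\|\le n^{-1/2-\alpha}$$
with probability at least $1-n^{-4}$.

Supplying a pilot separates the cost of efficiency from the cost of consistency.

### 2.2 Variance reduction

The integration error in (1) leads to a problem with no unknown parameter. For a nonempty set $S$ of binary strings, let $\pi(S)$ be the fraction of its elements whose first bit is one.

**Definition 2.2.** *Variance reduction is feasible* if there are an integer $a\ge1$ and an algorithm with the following property for all large $\ell$. Given a circuit of size at most $\ell$ that decides a nonempty set $S$, and $N=\ell^a$ independent uniform points of $S$, it estimates $\pi(S)$ within $1/(\ell\sqrt N)$ with probability at least $2/3$.

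The sample mean has error $O(1/\sqrt N)$. Since the circuit determines $\pi(S)$, the obstacle to doing better is purely computational.

It will be convenient to express $\pi(S)$ through two cardinalities. Put
$$S_-=S\times\{0\},\quad S_+=S_-\cup\{(u,1):u\in S,\ u_1=1\},\quad \lambda=\log\frac{|S_+|}{|S_-|}=\log(1+\pi(S)). \tag{2}$$
A uniform point of $S$ followed by a fair bit lies in $S_+$ with probability at least $1/2$, and is then uniform on $S_+$. Samples from $S$ thus give samples from both sets.

### 2.3 Example: Ising models

Fix $\Delta\ge3$ and $\beta>0$. An Ising model on $d$ spins consists of a graph of maximum degree at most $\Delta$, couplings $|J_{uv}|\le\beta$ and fields $|h_v|\le1$, all multiples of $2^{-d}$. These are given to the estimator. The unknown is the external field $\theta\in[-1,1]$ in
$$P_\theta(x)\propto\exp\Big\{\sum_{uv}J_{uv}x_ux_v+\sum_vh_vx_v+\theta T(x)\Big\},\qquad T(x)=\sum_vx_v,\quad x\in\{\pm1\}^d.$$

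The *inefficiency* of an estimator is the supremum of $nI(\theta)\,\mathbb E_\theta(\hat\theta-\theta)^2$ over these models and over $\theta$. A level $\rho_d$ is *attainable* if, for some integer $k\ge1$, an algorithm using $n=d^k$ samples has inefficiency at most $\rho_d$ for all large $d$.

The following baseline is a standard calculation (compare Chatterjee, 2007).

**Lemma 2.3.** There are $c,C>0$, depending only on $\Delta$ and $\beta$, such that $cd\le I(\theta)\le d^2$ and the pseudolikelihood estimator has mean squared error at most $C/(nd)$. In particular, the level $Cd$ is attainable. With probability at least $1-n^{-6}$, the error of this estimator is at most $C\sqrt{\log n/n}$.

## 3 Integration error

To control the last term of (1), we apply variance reduction to $P_{\tilde\vartheta}$. The data come from $P_\vartheta$ instead. We therefore use batches that are too small to distinguish the two distributions, and the gain in Definition 2.2 more than compensates for their size.

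**Proposition 3.1.** If variance reduction is feasible, then so is Fisher efficiency.

**Remark 3.2.** The proof works with any sufficiently accurate approximation of $\mu(\tilde\vartheta)$. Exact summation shows that inefficiency $1+o(1)$ is possible for Ising models if computation is free. When $(\Delta-1)\tanh\beta<1$, correlation decay approximates $\mu$ in polynomial time (Weitz, 2006; Zhang et al., 2011), so this level is attainable unconditionally.

## 4 Completeness of the Ising model

We now turn to the converse, on the other side of the threshold.

**Assumption 4.1.** The degree and the coupling bound satisfy $(\Delta-1)\tanh\beta>1$.

In this regime a large graph can act as a single strongly interacting spin (Sly, 2010). For $q\in(0,1)$ and $\sigma\in\{\pm1\}$, let $Q^q_\sigma(\tau)=\prod_j(1+q\sigma\tau_j)/2$ be the law of independent spins with mean $q\sigma$. The next statement is the zero-field case of Lemma 9 and Definitions 6 and 7 in Cai et al. (2016), restricted to their positive terminals. Spin-flip symmetry forces their two terminal means to be opposite.

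**Theorem 4.2** (Cai et al., 2016). Let $\beta'$ be rational with $(\Delta-1)\tanh\beta'>1$. There is $q\in(0,1)$ such that, for all $t$ and $\eta\in(0,1)$, some graph of size polynomial in $t/\eta$ has the following properties. Its degrees are at most $\Delta$, and it has $t$ *terminals* of degree at most $\Delta-1$. With couplings $-\beta'$ and no field, the terminals take each value $\tau$ with probability $(1\pm\eta)\{Q^q_+(\tau)+Q^q_-(\tau)\}/2$.

This accuracy is insufficient here, since $n$ can be an arbitrary power of the model size. We need exponentially small errors, and we must also be able to simulate the interior of the graph.

**Lemma 4.3.** Suppose Assumption 4.1 holds. For every large $t$ there is a zero-field Ising model on $M=t^{O(1)}$ spins, with degrees at most $\Delta$, couplings bounded by $\beta$, and $t$ terminals of degree at most $\Delta-1$. Its configuration $x$ can be coupled with a *phase* $\sigma\in\{\pm1\}$ so that their joint law $\nu$ is invariant under $(\sigma,x)\mapsto(-\sigma,-x)$ and the following hold.

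1. The phase and the terminals satisfy $\nu(\sigma,\tau)=(1\pm2^{-t})Q^{q_t}_\sigma(\tau)/2$, where $q_t\to q\in(0,1)$.
2. There is a random table of $t^{O(1)}$ bits from which, for any fixed $(\sigma,\tau)$, one can assemble in polynomial time a configuration whose law is within $2^{-t}$ of $\nu(\cdot\mid\sigma,\tau)$ in total variation.

From these gadgets we build a model with two modes. One holds $L\approx d$ independent points of $S_+$, and the other holds $L$ points of $S_-$. The field at which the modes have equal weight is essentially an affine function of $\lambda$ in (2). Data at this field can be simulated without knowing it, because the mode is then a fair coin.

The Fisher information at that field is nearly $d^2$, and almost all of it is carried by the mode frequencies. Koehler et al. (2023) showed that score matching misses information of this kind. The next result says that an estimator which recovers a $d^{\varepsilon-1}$ fraction of it performs variance reduction.

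**Proposition 4.4.** Suppose Assumption 4.1 holds. If the level $d^{1-\varepsilon}$ is attainable for some $\varepsilon>0$, then variance reduction is feasible.

## 5 Complexity of variance reduction

### 5.1 Lower bound

For a circuit $R(x,w)$, let $\omega(x)$ be the number of *witnesses* of $x$, that is, of strings $w$ with $R(x,w)=1$.

**Proposition 5.1.** Suppose variance reduction is feasible. Let $R_m$ be circuits of size polynomial in $m$ with $\mathbb E\,\omega(x)\le1$ for uniform $x$, and let $\gamma$ be an inverse polynomial in $m$. For large $m$, there are polynomial-size circuits that find the witness of every $x$ with $\omega(x)=1$, outside a set of measure $\gamma$.

The proof lets $S$ collect the witnesses of somewhat more instances than there are samples. Most unique witnesses then go unobserved, so an estimate that beats the sample mean must know something about which of them exist. The instances are generated from a short seed by the design of Nisan and Wigderson (1994), which keeps the circuit small. Their lookup tables also store witnesses, and this is what replaces a trapdoor. The final correlation inequality is in the style of the fingerprinting argument of Dwork et al. (2015).

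A one-way function is a polynomial-time function that polynomial-size circuits invert, on a uniform input, only with probability $m^{-\omega(1)}$. The class UP consists of the NP languages with at most one witness per instance.

**Corollary 5.2.** If variance reduction is feasible, then the following hold.

1. One-way functions do not exist.
2. Every language in UP is decided by polynomial-size circuits outside any prescribed inverse-polynomial fraction of inputs.
3. The uniform distribution on any nonempty set decided by polynomial-size circuits is generated by polynomial-size circuits, up to any inverse-polynomial total variation error.

### 5.2 Upper bound

Recall that $\Sigma_2^p$ consists of the languages of the form $\{y:\exists u\,\forall u'\ \Psi(y,u,u')\}$, where $u,u'$ have polynomial length and $\Psi$ is a polynomial-time predicate.

**Assumption 5.3.** Every language in $\Sigma_2^p$ has an errorless heuristic: a family of polynomial-size circuits that never answer incorrectly, but may abstain on a quarter of the inputs of each length.

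We do not expect this assumption to hold. Its role is to show what any hardness proof must refute.

**Proposition 5.4.** Under Assumption 5.3, variance reduction is feasible.

The algorithm never shows the circuit to the heuristic, which might abstain on every query that contains it. It shows only a hash of many samples, at a cost in accuracy that decays like the inverse of their number. This is the mechanism of algorithmic language compression (Hirahara, 2021). Hirahara and Nanashima (2021) use a related idea for worst-case learning.

## 6 Guarantees and limits for efficient estimation

### 6.1 Equivalence results

The previous sections combine as follows.

**Theorem 6.1.** For any $\Delta$ and $\beta$ satisfying Assumption 4.1, the following are equivalent.

- (a) For Ising models, the level $d^{1-\varepsilon}$ is attainable for some $\varepsilon>0$.
- (b) Variance reduction is feasible.
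- (c) Fisher efficiency is feasible for all exponential families, in the sense of Definition 2.1.
- (d) For Ising models, a level $1+o(1)$ is attainable.

All four statements are false if one-way functions exist, or if either of the other conclusions of Corollary 5.2 fails. All four are true under Assumption 5.3.

The lower bound extends to the usual learning problem, in which only the graph is known.

**Corollary 6.2.** There is a constant $k_1$ with the following property. Suppose Assumption 4.1 holds and the statements of Theorem 6.1 are false. Let $k\ge k_1$ be an integer, $n=d^k$ and $\varepsilon>0$. Then no algorithm estimates the vector $\vartheta$ of all couplings and fields with
$$\mathbb E(\hat\vartheta-\vartheta)(\hat\vartheta-\vartheta)^\top\preceq d^{1-\varepsilon}I(\vartheta)^{-1}/n$$
for all large $d$, all graphs of degree at most $\Delta$, all couplings in $[-\beta,\beta]$ and all fields in $[-2,2]$.

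### 6.2 Discussion of the assumptions

Statement (b) does not involve $\Delta$ or $\beta$. A gain of $d^\varepsilon$ over the worst case of pseudolikelihood, on graphs of degree three just above the threshold, would therefore give full efficiency at every degree and temperature. Together with Lemma 2.3 and Remark 3.2, the theorem determines the infimum of the exponents $e\ge0$ for which $d^e$ is attainable. It is zero below the threshold. Above the threshold it is either zero everywhere or one everywhere, and it is one if one-way functions exist.

The theorem also explains why the NP-hardness results for maximum likelihood do not settle the question. Deriving the failure of (c) from $\mathrm{NP}\not\subseteq\mathrm P/\mathrm{poly}$ would show that worst-case hardness of NP implies average-case hardness of $\Sigma_2^p$. This is a long-standing open problem in complexity theory.

Finally, simulation is the classical route to efficiency, and the third part of Corollary 5.2 is a partial converse. Every distribution in our families is, up to rounding, a marginal of a uniform distribution on a set decided by a small circuit (Appendix A.1). If Fisher efficiency is feasible, all of these distributions therefore have small simulators, although the proof does not show how to find them.

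## 7 Conclusion

Fisher efficiency is computationally equivalent to beating the Monte Carlo rate, and one-parameter Ising models already contain the full difficulty. If one-way functions exist, the worst-case loss of pseudolikelihood is essentially unavoidable.

Some gaps remain. Our sufficient condition for hardness concerns problems with few witnesses, whereas the necessary condition concerns $\Sigma_2^p$, and we do not know whether they can be matched. The reductions are non-uniform, and they do not cover the critical case $(\Delta-1)\tanh\beta=1$. Corollary 6.2 concerns the worst linear functional of the parameter and leaves open the best constant for losses averaged over all coordinates.

## A Proofs of general results

### A.1 Integration error

*Proof of Proposition 3.1.* Let $a$ be as in Definition 2.2. Put $\ell=\lfloor n^{1/(a+1)}\rfloor$ and $N=\ell^a\le n/\ell$. Write $\Pi$ for factors $(s\log n)^{O(1)}$ with an absolute exponent. If $k_0$ is large, each such factor below is at most $\ell^{1/4}$.

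Round the pilot to multiples of $1/n$. Condition on its value, assuming that $\|\tilde\vartheta-\vartheta\|\le\Pi/\sqrt n$. For some $r=O(s^2+\log n)$, a circuit of size $\Pi$ computes positive integers
$$W(x)=(1\pm n^{-3})\,2^r\exp\{h(x)+\langle\tilde\vartheta,T(x)\rangle\}.$$
For $j\le p$, let $S_j$ consist of the tuples $(b,x,y,y')$ with $x\in\mathcal X$, integers $1\le y\le W(x)$ and $1\le y'\le n^3$, and
$$b=\mathbf 1\{y'/n^3\le(T_j(x)+s)/(2s)\}.$$
A circuit of size $\Pi\le\ell$ decides $S_j$, and $\pi(S_j)=(\mu_j(\tilde\vartheta)+s)/(2s)+O(n^{-3})$. A draw from $P_{\tilde\vartheta}$, extended by uniform $y$ and $y'$, is within $O(n^{-3})$ of uniform on $S_j$.

Since $\|T\|\le s$, the Kullback–Leibler divergence between $N$ draws from $P_\vartheta$ and from $P_{\tilde\vartheta}$ is at most $Ns^2\|\tilde\vartheta-\vartheta\|^2\le\Pi/\ell$. By Pinsker's inequality, variance reduction succeeds with probability at least $0.6$ when run on $N$ observations from the second half of the sample. Take the median over $O(\log n)$ disjoint batches, and a union bound over $j$. With probability at least $1-n^{-5}$ we obtain
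$$\|\hat\mu-\mu(\tilde\vartheta)\|\le\Pi/(\ell\sqrt N)\le\Pi/\sqrt{n\ell}.$$

Now remove the conditioning and write $I=I(\vartheta)$. By Hoeffding's inequality, $\|\hat I-I\|$ and $\|\bar T-\mu(\vartheta)\|$ are at most $\Pi/\sqrt n$ with probability at least $1-n^{-5}$. In that case $\|\hat I^{-1}\|\le2s$. The linearization error in (1) equals
$$r_n=(\hat I^{-1}-I^{-1})(\bar T-\mu(\tilde\vartheta))-I^{-1}\{\mu(\tilde\vartheta)-\mu(\vartheta)-I(\tilde\vartheta-\vartheta)\}.$$
The second derivative of $\mu$ is a third central moment and has norm at most $8s^3$, so $\|r_n\|\le\Pi/n$. With probability at least $1-3n^{-5}$, the last two terms of (1) therefore total at most $\Pi/\sqrt{n\ell}$. This proves the claim with $\alpha=1/(5a+5)$. ∎

### A.2 Lower bound

*Proof of Proposition 5.1.* It suffices to compute $\omega(x)$ on $X_0=\{x:\omega(x)\le1\}$, outside a set of measure $\gamma$. Indeed, applying this to each relation "$R(x,w)=1$ and $w_j=1$", with $\gamma$ divided by the length of $w$, recovers unique witnesses bit by bit.

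Call a function $\chi$ *admissible* if $\chi=(2\omega-1)\varphi$, where $\varphi$ takes values in $[0,1]$, vanishes outside $X_0$, and has $\mathbb E\varphi\ge\gamma$. We show that every admissible $\chi$ correlates with a small circuit.

**Step 1: the set.** Choose a polynomially bounded prime $r$ exceeding $m$, $1/\gamma$ and the size of $R_m$. Put $\ell=r^c$, where $c\ge4$ is an absolute constant fixed below, and $N=\ell^a$. The median of $O(\log\ell)$ runs of variance reduction gives an algorithm $\mathcal A$ with values in $[0,1]$. It uses $N'=O(N\log\ell)$ samples and has root mean squared error at most $\eta=2/(\ell\sqrt N)$. Put $K=2N'$.

Let $g_1,\dots,g_K$ be the first $K$ polynomials over $\mathbb F_r$ of degree less than $b=ac+1$, in lexicographic order. Let $z=(z_{j,y})$ be an array of fair bits, indexed by the positions $j$ of $x$, viewed as distinct field elements, and by $y\in\mathbb F_r$. Define $x_i=(z_{j,g_i(j)})_j$. Each $x_i$ is uniform, and two different instances read fewer than $b$ common bits of $z$. Set
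$$S_z=\{(1,i,0):i\le K\}\cup\{(0,i,w):i\le K,\ R(x_i,w)=1\}.$$
For large $m$ we have $b\le r$. A circuit of size at most $r^c$ deciding $S_z$ can then be written down from $z$, with $c$ absolute. Moreover,
$$Z:=|S_z|=K+\sum_i\omega(x_i),\qquad\mathbb EZ\le2K,\qquad\pi(S_z)=K/Z.$$

Let $S_z^i$ be $S_z$ without the elements $(0,i,w)$. Let $F_i(z)$ be the expected output of $\mathcal A$ when it is given the circuit for $S_z$ but samples from $S_z^i$, minus $\pi(S_z^i)$.

**Step 2: lookup tables.** Fix an admissible $\chi$ and write $\chi_i=\chi(x_i)$. Suppose that
$$|\mathbb E\chi G|\le\tfrac12K^{-2}\tag{3}$$
for all $\pm1$-valued circuits $G$ of size at most $P$. Here $P$ is a large enough polynomial that does not depend on $\chi$. We claim that
$$|\mathbb E\chi_iF_i|\le K^{-2},\qquad|\mathbb E\chi_i\chi_j|\le K^{-2}\quad(j\ne i).\tag{4}$$

Condition on the bits of $z$ that $x_i$ does not read. As $x_i$ varies, each other $x_j$ takes at most $2^b$ values. For each such value, store $\omega(x_j)$ and $\chi(x_j)$, together with $N'$ independent uniform witnesses if there are any. Given $x_i$, this table lets a polynomial-size circuit compute $\chi_j$ and $\pi(S^i_z)$, draw $N'$ independent uniform points of $S_z^i$, and run $\mathcal A$.

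After randomized rounding to $\pm1$, both $F_i$ and $\chi_j$ are thus averages of circuits of size at most $P$ in the variable $x_i$, up to an exponentially small error. The average is over the table and the coins, whose law does not depend on $x_i$. Hence (3) implies (4).

**Step 3: the correlation inequality.** Run $\mathcal A$ on genuine samples from $S_z$, and let $e$ be its error. If $\omega(x_i)=1$, let $\xi_i$ be the indicator that the single element $(0,i,w)$ is not drawn, divided by its probability $(1-1/Z)^{N'}$. Otherwise let $\xi_i=1$.

Given $z$, each $\xi_i$ has mean one. Its variance is at most one because $Z\ge2N'$. The covariances are nonpositive because $1-2/Z\le(1-1/Z)^2$. Since $\chi_i\ge0$ whenever $\xi_i$ is not constant, (4) gives
$$\mathbb E\Big(\sum_i\chi_i\xi_i\Big)^2\le\mathbb E\Big(\sum_i\chi_i\Big)^2+K\le2K+1.$$

Samples from $S_z$ conditioned to avoid one element are uniform on the remaining ones. Whenever $\chi_i\ne0$, we therefore have
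$$F_i=\mathbb E[e\xi_i\mid z]-\{\pi(S_z^i)-\pi(S_z)\}.$$
The term in braces is zero if $\chi_i<0$, and at least $K/Z^2$ if $\chi_i>0$. Multiply by $\chi_i$, sum over $i$, and apply (4) and the Cauchy–Schwarz inequality:
$$\sum_i\mathbb E\big[\chi_i^+K/Z^2\big]\le\eta\sqrt{2K+1}+1/K=O(\sqrt{\log\ell}/\ell).\tag{5}$$

On the other hand, (3) with constant $G$ gives $\mathbb E\chi^+\ge\gamma/3$. Hölder's inequality gives
$$(\mathbb E\chi_i^+)^3\le\mathbb E[\chi_i^+/Z^2]\,(\mathbb EZ)^2.$$
The left side of (5) is therefore at least $\gamma^3/108\ge\ell^{-3/4}/108$. This is a contradiction for large $m$, so (3) fails for every admissible $\chi$.

**Step 4: boosting.** We use Nisan's minimax proof of the hard-core lemma (Impagliazzo, 1995). The admissible functions form a compact convex set. By the minimax theorem, there is a distribution on circuits of size at most $P$ and their negations whose mean $\bar G$ satisfies $\mathbb E\chi\bar G\ge K^{-2}/2$ for all admissible $\chi$.

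The set $\{x\in X_0:(2\omega(x)-1)\bar G(x)<K^{-2}/2\}$ has measure less than $\gamma$, since otherwise its indicator could serve as $\varphi$. By Hoeffding's inequality and a union bound over $x$, some majority of $O(rK^4)$ circuits from this distribution is correct on the rest of $X_0$. ∎

*Proof of Corollary 5.2.* Part 2 follows by running the solver of Proposition 5.1 and checking its output.

For part 1 we use the hashing argument of Impagliazzo and Levin (1990). Let $f$ be defined on $\{0,1\}^m$. Say that $w$ has level $i$ if $2^i\le|f^{-1}(f(w))|<2^{i+1}$, and fix a level containing at least a $1/(m+1)$ fraction of all $w$. An instance is a pair of uniform affine maps $(G_1,G_2)$ over $\mathbb F_2$, with $m-i$ and $i+3$ output bits. Its witnesses are the $w$ with $G_1(f(w))=0$ and $G_2(w)=0$. Then $\mathbb E\omega=1/8$.

Given that a particular $w$ of level $i$ is a witness, pairwise independence bounds the expected number of other witnesses by $1/4+1/8$. With probability at least $5/(64(m+1))$, the instance thus has a unique witness and this witness has level $i$. For small enough $\gamma$, the solver returns a witness of level $i$ with probability at least $1/(20(m+1))$.

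To invert $y$, draw an instance conditioned on $G_1(y)=0$ and run the solver. The conditioning event has probability $2^{i-m}$, while each image of a level-$i$ point has probability at least $2^{i-m}$. Summing over these images shows that the inversion succeeds with probability at least $1/(20(m+1))$.

For part 3, let $\delta$ be inverse polynomial and $j=\lceil\log_2(|S|/\delta)\rceil$. An instance is a uniform affine map with $j$ output bits, and its witnesses are its zeros in $S$. Then $\mathbb E\omega=|S|2^{-j}\in(\delta/2,\delta]$. Each $w\in S$ is a witness with probability $2^{-j}$, and the only witness with probability at least $(1-\delta)2^{-j}$. With $\gamma=\delta^2$, the solver therefore returns a witness with probability at least $(1-3\delta)|S|2^{-j}$. Conditionally on this event, its output is within $3\delta$ of uniform. Polynomially many attempts suffice. ∎

### A.3 Upper bound

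*Proof of Proposition 5.4.* Following Sipser (1983), call $U\subseteq\mathbb F_2^r$ *$j$-separated* if there are linear maps $A_1,\dots,A_j$ into $\mathbb F_2^j$ such that each $u\in U$ is, for some $i$, the only element of $U$ with image $A_iu$. This implies $|U|\le j2^j$. It holds whenever $|U|\le2^{j-1}$, because random maps fail for a given $u$ with probability less than $2^{-j}$. If $U$ is given by a circuit, it is a $\Sigma_2^p$ statement: there exist maps such that no $u,u_1,\dots,u_j\in U$ satisfy $u_i\ne u$ and $A_iu_i=A_iu$ for all $i$.

Put $N_0=\ell^{10}$ and $r=2\ell N_0$. Regard the sets decided by circuits of size at most $2\ell$ as subsets of $\{0,1\}^{2\ell}$. For $j\le r+1$, consider pairs $(G,y)$ of a binary $(j+\ell^2)\times r$ matrix and a vector of length $j+\ell^2$. Such a pair belongs to our language if, for some set $S'$ of this kind, $(S')^{N_0}$ is $j$-separated and contains a point $u$ with $Gu=y$. Encoding $(\ell,j)$ in the input length by padding gives a single language in $\Sigma_2^p$.

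There are $2^{O(\ell\log\ell)}$ circuits, so the members form a fraction at most $2^{O(\ell\log\ell)}j2^{-\ell^2}\le1/4$ of all pairs. Count an abstention of the heuristic as acceptance. The resulting test accepts every member, and at most half of all pairs.

Let $S'$ be one of the sets $S_\pm$ in (2), and put $H=N_0\log_2|S'|$. Apply the test to $(G,Gu)$, where $G$ is uniform and $u$ consists of $N_0$ samples from $S'$. If $j\ge H+1$, the test always accepts. By the leftover hash lemma (Håstad et al., 1999), $(G,Gu)$ is within $2^{(j+\ell^2-H)/2}$ of uniform. So if $j\le H-\ell^2-10$, the test accepts with probability at most $0.6$.

Let $\hat\jmath$ be the least $j$ accepted in each of $\ell$ independent trials. The same $\ell$ batches can be used for every $j$. With probability at least $1-(r+1)0.6^\ell$, we have $|\hat\jmath-H|\le\ell^2+10$.

Doing this for both sets estimates $\lambda$, and hence $\pi(S)$, within $O(\ell^{-8})$. With probability $1-o(1)$, the $N=\ell^{12}$ points of $S$ supply all the samples needed. For large $\ell$, the error is below $1/(\ell\sqrt N)=\ell^{-7}$. ∎

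### A.4 Joint result

*Proof of Theorem 6.1.* Proposition 4.4 gives (a)⇒(b), Proposition 3.1 gives (b)⇒(c), and (d)⇒(a) is trivial.

For (c)⇒(d), an Ising model is a family of size $s=d^{O(1)}$. By Lemma 2.3, every $\theta\in[-1,1]$ is regular, and pseudolikelihood on the first half of the sample is a pilot. Clip the estimator of Definition 2.1 to $[-1,1]$. The sampling error has variance $1/(nI(\theta))$, so
$$\{nI(\theta)\,\mathbb E(\hat\theta-\theta)^2\}^{1/2}\le1+dn^{-\alpha}+2dn^{-3/2}.$$
This tends to one for $n=d^k$ with $k$ large. The last two claims of the theorem are Corollary 5.2 and Proposition 5.4. ∎

## B Proofs for Ising models

### B.1 Pseudolikelihood

*Proof of Lemma 2.3.* Let $H_v(x)=h_v+\sum_uJ_{uv}x_u$ and
$$\psi_\theta(x)=\sum_v\{x_v-\tanh(H_v(x)+\theta)\}.$$
The estimator $\tilde\theta$ minimizes the absolute value of the sample mean $\bar\psi_\theta$ over $[-1,1]$. On this interval, $\partial_\theta\psi_\theta\le-\kappa d$ with $\kappa=\cosh^{-2}(\Delta\beta+2)$. Hence $|\tilde\theta-\theta|\le|\bar\psi_\theta|/(\kappa d)$ at the true $\theta$.

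The $v$th summand of $\psi_\theta$ has mean zero given the other spins, and variance at most one. It depends only on $v$ and its neighbors. Summands at nonadjacent vertices are therefore uncorrelated, and $\mathrm{Var}\,\psi_\theta\le(\Delta+1)d$. This gives the mean squared error. The tail bound follows from Hoeffding's inequality and $|\psi_\theta|\le2d$.

Finally, $\mathrm{Cov}(T,\psi_\theta)=\sum_v\mathbb E\cosh^{-2}(H_v+\theta)\ge\kappa d$. The Cauchy–Schwarz inequality gives $I(\theta)\ge\kappa^2d/(\Delta+1)$, and $|T|\le d$ gives the upper bound. ∎

### B.2 The gadget

*Proof of Lemma 4.3.* Fix a dyadic $\beta'\le\beta$ above the threshold. Put $r=t^2$ and $\eta=1/(10tr)$, and take the graph of Theorem 4.2 with $tr$ terminals and accuracy $\eta$. Given its configuration, draw a phase $\sigma$ with probability proportional to $Q^q_\sigma(\tau)$. The joint law $\nu_0$ is invariant under flipping, and $\nu_0(\sigma,\tau)=(1\pm\eta)Q^q_\sigma(\tau)/2$.

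Take one copy as a hub and attach $t$ arms, each a chain of $r$ further copies. Each copy in an arm uses $r$ left and $r$ right terminals. Its left terminals are matched, with couplings $\beta'$, to the right terminals of the previous copy, or to $r$ terminals of the hub reserved for that arm. The terminal $\tau_j$ of the new model is one right terminal of the last copy in arm $j$.

Let $\nu$ be proportional to the product of the laws $\nu_0$ and the matching weights. Its spin marginal is the Ising model on this graph, and it is invariant under flipping. Let $\sigma$ be the phase of the hub, and $\mathcal E$ the event that all phases agree.

**The phases agree.** Replacing every $\nu_0(\sigma,\tau)$ by $Q^q_\sigma(\tau)/2$ changes the joint law of all phases and terminals by a factor of at most two. Under the modified law, a matching edge with coupling $J$ contributes
$$\sum_{y,y'=\pm1}\frac{1+q\sigma y}2\,\frac{1+q\sigma'y'}2\,e^{Jyy'}=\cosh(J)\,(1+q^2\sigma\sigma'\tanh J).\tag{6}$$
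Adjacent phases thus differ with probability $e^{-\Omega(r)}$. Given $\sigma$, the arms are independent and each value of $\tau_j$ has probability at least $(1-q)/2$. Returning to $\nu$, we obtain $\nu(\mathcal E^c\mid\sigma,\tau)\le O(tr)e^{-\Omega(r)}$ for every $(\sigma,\tau)$.

**The arms forget the hub.** Condition on $\mathcal E$, on $\sigma$ and on the hub configuration $x_0$. The arms are then independent. In one arm, let $y_0$ be the attached hub terminals, and $y_i$ the right terminals of copy $i$. Their joint weight is $\prod_iw(y_{i-1},y_i)$, where
$$w(y,y')=\sum_le^{\beta'\langle y,l\rangle}\nu_0(\sigma,l,y')=(1\pm\eta)\,w_0(y)\,Q^q_\sigma(y')$$
for a positive function $w_0$, and $l$ ranges over the values of the left terminals.

So $(y_i)$ is a Markov chain with transition probabilities proportional to $w(y,y')g_i(y')$, for positive functions $g_i$ with $g_r=1$. Each transition dominates $(1-\eta)/(1+\eta)\ge1/2$ times a probability law that does not depend on $y$. By coupling, changing $y_0$ changes the law of $y_r$ by at most $2^{-r}$ in total variation. The last transition shows that $\tau_j$ has mean $q\sigma+O(\eta)$.

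Let $q_t$ be this mean when $\sigma=1$ and $y_0$ is all ones. Then $q_t\to q$, and by symmetry
$$\nu(\tau\mid\mathcal E,\sigma,x_0)=(1+O(t2^{-r}))\,Q^{q_t}_\sigma(\tau).\tag{7}$$
Average over $x_0$, and use $\nu(\sigma)=1/2$ and the bound on $\mathcal E^c$. Since $r=t^2$, this proves part 1.

**The table.** By (7) and Bayes' rule, $\nu(x_0\mid\mathcal E,\sigma,\tau)=(1+O(t2^{-r}))\,\nu(x_0\mid\mathcal E,\sigma)$. For each $\sigma$, the table holds one draw $x_0$ from the law on the right. For each arm $j$ and each value of $\tau_j$, it also holds an independent draw of that arm given $(\mathcal E,\sigma,x_0,\tau_j)$. Selecting the entries that match $(\sigma,\tau)$ proves part 2. ∎

### B.3 The reduction

*Proof of Proposition 4.4.* Suppose the level $d^{1-\varepsilon}$ is attained with $n=d^k$, where we may take $\varepsilon<1$. Let $S$ be decided by a circuit of size at most $\ell$, and recall (2).

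**Step 1: parameters.** Take a NAND circuit that accepts $(\sigma,u)$ exactly when $u\in S_\sigma$. Pad it so that the number $V$ of inputs and gates is a fixed polynomial in $\ell$. For a gate with input bits $y_1,y_2$ and output $1-y$, the polynomial
$$y_1y_2-2(y_1+y_2)y+3y$$
vanishes if the gate is correct and is at least one otherwise. Let $\Phi$ be the sum of these polynomials plus one minus the output bit. It is quadratic, and its zeros correspond one-to-one to the pairs with $u\in S_\sigma$.

Put $\Gamma=V+\ell$ and $t=C_0\Gamma V$, for a large integer constant $C_0$, and let $M$ be the size of the gadget in Lemma 4.3. Set
$$B=\ell^2VM,\qquad D=M(V+B).$$
These quantities are polynomial in $\ell$. Choose $d$ to be a fixed power of $\ell$ with $Dd^{-\varepsilon/2}\le\ell^{-2}$, and put
$$L=\lfloor d/D\rfloor,\qquad N=nd,\qquad\delta=10/\sqrt N\le10/d.$$
Let $\tilde\pi$ be the mean first bit of half of the $N$ samples, and $\tilde\lambda=\log(1+\tilde\pi)$. By Chebyshev's inequality, $|\tilde\lambda-\lambda|\le\delta$ with probability at least $0.99$. Condition on such a value.

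**Step 2: a logical model with two modes.** Take $L$ copies of the $V$ circuit variables, viewed as spins. Place their switches $\sigma_1,\dots,\sigma_L$ on a cycle, with $B$ extra *ballast* spins after each switch. A copy together with its ballast is a *cell*. Give a configuration the weight
$$\exp\Big\{\Gamma\sum_{\text{cycle edges}}\sigma\sigma'-\frac{\tilde\lambda}2\sum_j\sigma_j-\Gamma\sum_j\Phi_j\Big\}.\tag{8}$$

Given $\sigma_j$, the zeros of $\Phi_j$ contribute $|S_{\sigma_j}|\ge1$, and all other values contribute at most $2^Ve^{-\Gamma}\le e^{-\ell}$. Up to this error, each switch sees the field $(\lambda-\tilde\lambda)/2$. Since $L\delta\le1$, the nonconstant cycle configurations have total relative weight $O((1+e^{-2\Gamma})^d-1)$.

The law (8) is thus within $e^{-\Omega(\ell)}$ of a mixture of two modes with log-odds $L(\lambda-\tilde\lambda)$. In mode $\pm$, all cycle spins equal $\pm1$, and the copies hold independent uniform points of $S_\pm$ with their gate values.

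**Step 3: the Ising model.** Replace each logical spin by a gadget, and add fewer than $D$ isolated spins with zero field to reach $d$ spins. By (6), an edge with coupling $J$ between two terminals induces the coupling $\operatorname{artanh}(q_t^2\tanh J)$ between their phases. Similarly, a field $h$ on a terminal induces the field $\operatorname{artanh}(q_t\tanh h)$.

Each logical spin in (8) has $O(V)$ neighbors and total absolute coefficient $O(\Gamma V)$. We can therefore realize (8) exactly with $|J|\le\beta$ and $|h|\le1$, by splitting each coefficient over several terminals. Each terminal is used at most once, and one terminal per gadget is left free. All ballast gadgets are wired identically. Rounding to multiples of $2^{-d}$ changes log-weights by $O(d2^{-d})$.

Define laws $\mathsf Q_\pm$ in three stages.

1. Draw the phases from mode $\pm$.
2. Draw the terminals from the product of the laws $Q^{q_t}_\sigma$, reweighted by the added edges and fields. This law factorizes over single terminals and linked pairs.
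3. Draw each gadget from $\nu(\cdot\mid\sigma,\tau)$, and draw the isolated spins uniformly.

By Step 2 and part 1 of Lemma 4.3, $P_0$ is within $e^{-\Omega(\ell)}$ in total variation of the mixture of $\mathsf Q_+$ and $\mathsf Q_-$ with log-odds $L(\lambda-\tilde\lambda)$.

All ballast gadgets have the same law under $\mathsf Q_+$, and the flipped law under $\mathsf Q_-$. Reverse the sign convention of those of their spins that have negative mean under $\mathsf Q_+$. This only changes the signs of some couplings. Each ballast gadget then has mean total spin $\pm\bar m$ under $\mathsf Q_\pm$. The number $\bar m$ depends only on $\ell$, and the free terminal gives $\bar m\ge q_t$. Hence
$$\mathbb E_{\mathsf Q_+}T-\mathbb E_{\mathsf Q_-}T=2\bar mBL+O(VML)=2\bar mBL\,(1+O(\ell^{-2})).\tag{9}$$
Under either law, nonadjacent cells are independent and each cell has $D$ spins. The variance of $T$ is therefore at most $3LD^2+D\le4dD$.

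**Step 4: the field at which the modes balance.** Let $|\theta|\le\theta_0:=\delta/(\bar mB)$, so that $|\theta T|\le1$. Let $\mathsf Q^\theta_\pm$ be $\mathsf Q_\pm$ tilted by $e^{\theta T}$. Tilting changes probabilities by a factor of at most $e^2$, so $T$ still has variance $O(dD)$ under these laws. For the same reason, $P_\theta$ is within $e^{-\Omega(\ell)}$ of their mixture with log-odds
$$\Lambda(\theta)=L(\lambda-\tilde\lambda)+\log\mathbb E_{\mathsf Q_+}e^{\theta T}-\log\mathbb E_{\mathsf Q_-}e^{\theta T}.$$

The derivative $\Lambda'$ differs from (9) by $O(dD\theta_0)=O(M)$. It thus equals $2\bar mBL(1+O(\ell^{-2}))$ on the whole interval. Since $|\Lambda(0)|\le L\delta$, there is a root $\theta^*\in[-\theta_0,\theta_0]$, and
$$\lambda=\tilde\lambda-2\bar mB\theta^*+O(\delta\ell^{-2}).\tag{10}$$
At $\theta^*$ the modes have equal weight. The variance between them gives
$$I(\theta^*)\ge\Lambda'(\theta^*)^2/4-o(1)\ge(\bar mBL)^2/2.\tag{11}$$

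**Step 5: simulation.** The Kullback–Leibler divergence between $\mathsf Q_\pm$ and $\mathsf Q_\pm^{\theta^*}$ is $O(dD\theta_0^2)$, and
$$ndD\theta_0^2=O(D/B^2)=o(1).$$
By convexity and Pinsker's inequality, $n$ draws from $(\mathsf Q_++\mathsf Q_-)/2$ are within $o(1)$ in total variation of $n$ draws from $P_{\theta^*}$.

We can produce the former up to an exponentially small error. Since $L=o(d)$, the unused half of the samples yields $nL$ uniform points from each of $S_\pm$, except with exponentially small probability. For each observation, toss a fair coin for the mode, fill in the logical spins, and draw the terminals. Then assemble each gadget from its own independent table, using part 2 of Lemma 4.3.

Run the estimator on this model and these observations. By Markov's inequality, (11) and $L\ge d/(2D)$, with probability at least $0.99-o(1)$ we have
$$2\bar mB|\hat\theta-\theta^*|=O\Big(\frac1L\sqrt{\frac{d^{1-\varepsilon}}n}\Big)=O\Big(\frac{Dd^{-\varepsilon/2}}{\sqrt N}\Big)=O\Big(\frac1{\ell^2\sqrt N}\Big).$$
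Let $\hat\lambda$ be $\tilde\lambda-2\bar mB\hat\theta$, clipped to $[0,\log2]$. By (10), $e^{\hat\lambda}-1$ is within $1/(\ell\sqrt N)$ of $\pi(S)$ for large $\ell$, with overall probability at least $0.9$.

It remains to turn this procedure into a circuit. The gadget, its sign convention, and approximations of $q_t$ and $\bar m$ depend only on $\ell$ and are hard-wired. The law of the tables also depends only on $\ell$. Draw $\ell^2$ independent collections of all the tables. By Hoeffding's inequality and a union bound over the $2^{O(\ell\log\ell)}$ input circuits, some outcome has average success probability at least $2/3$ for every input circuit. Hard-wire these collections and choose one uniformly at random. ∎

### B.4 Unknown couplings

*Proof of Corollary 6.2.* We may assume $\varepsilon<1$. Write $\Sigma=I(\vartheta)$ for the full information matrix. For $f=\sum_va_vx_v+\sum_{uv}a_{uv}x_ux_v$ and any vertex $v$, conditioning on the other spins gives
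$$\mathrm{Var}f\ge\kappa\,\mathbb E\Big(a_v+\sum_ua_{uv}x_u\Big)^2\ge c\Big(a_v^2+\sum_ua_{uv}^2\Big).$$
The last step uses that every configuration of the neighbors of $v$ has probability bounded below. Averaging over $v$ shows that $\|\Sigma^{-1}\|=O(d)$.

In the one-parameter problem we have $\vartheta=\vartheta_0+\theta e$, where $\vartheta_0$ is known and $e$ indicates the field coordinates. Then $I(\theta)=e^\top\Sigma e$. The vector $u=\Sigma e/I(\theta)$ satisfies $u^\top e=1$ and $u^\top\Sigma^{-1}u=1/I(\theta)$.

Define $\hat u$ in the same way from the sample covariance. By Hoeffding's inequality and Lemma 2.3, it is well defined and $\|\hat u-u\|\le d^{O(1)}n^{-1/4}$, except with probability $d^{O(1)}e^{-\Omega(\sqrt n)}$.

Given an estimator $\hat\vartheta$ as in the statement, let $\hat\theta$ be $\hat u^\top(\hat\vartheta-\vartheta_0)$, clipped to $[-1,1]$. Since $\hat u^\top e=1$, we have $|\hat\theta-\theta|\le|\hat u^\top(\hat\vartheta-\vartheta)|$, and so
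$$\mathbb E(\hat\theta-\theta)^2\le\frac{2d^{1-\varepsilon}}{nI(\theta)}+d^{O(1)}n^{-3/2}.$$
For large $k_1$, the level $3d^{1-\varepsilon}$ would be attainable. This contradicts the failure of statement (a). ∎

## References

J. Besag. Statistical analysis of non-lattice data. *The Statistician*, 24, 1975.

J. Besag. Efficiency of pseudolikelihood estimation for simple Gaussian fields. *Biometrika*, 64, 1977.

G. Bresler, D. Gamarnik, and D. Shah. Hardness of parameter estimation in graphical models. *NeurIPS*, 2014.

J.-Y. Cai, A. Galanis, L. A. Goldberg, H. Guo, M. Jerrum, D. Štefankovič, and E. Vigoda. #BIS-hardness for 2-spin systems on bipartite bounded degree graphs in the tree non-uniqueness region. *J. Comput. Syst. Sci.*, 82, 2016. Numbering as in arXiv:1311.4451.

S. Chatterjee. Estimation in spin glasses: a first step. *Ann. Statist.*, 35, 2007.

J. Dillon and G. Lebanon. Stochastic composite likelihood. *JMLR*, 11, 2010.

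C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.

C. Geyer and E. Thompson. Constrained Monte Carlo maximum likelihood for dependent data. *J. R. Stat. Soc. B*, 54, 1992.

J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 28, 1999.

S. Hirahara. Average-case hardness of NP from exponential worst-case hardness assumptions. *STOC*, 2021.

S. Hirahara and M. Nanashima. On worst-case learning in relativized Heuristica. *FOCS*, 2021.

A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR*, 6, 2005.

R. Impagliazzo. Hard-core distributions for somewhat hard problems. *FOCS*, 1995.

R. Impagliazzo and L. Levin. No better ways to generate hard NP instances than picking uniformly at random. *FOCS*, 1990.

F. Koehler, A. Heckett, and A. Risteski. Statistical efficiency of score matching: the view from isoperimetry. *ICLR*, 2023.

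A. Montanari. Computational implications of reducing data to sufficient statistics. *Electron. J. Stat.*, 9, 2015.

N. Nisan and A. Wigderson. Hardness vs randomness. *J. Comput. Syst. Sci.*, 49, 1994.

C. Pabbaraju, D. Rohatgi, A. Sevekari, H. Lee, A. Moitra, and A. Risteski. Provable benefits of score matching. *NeurIPS*, 2023.

A. Risteski and T.-D. Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752, 2026.

A. Shah, D. Shah, and G. Wornell. A computationally efficient method for learning exponential family distributions. *NeurIPS*, 2021.

M. Sipser. A complexity theoretic approach to randomness. *STOC*, 1983.

A. Sly. Computational transition at the uniqueness threshold. *FOCS*, 2010.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

D. Weitz. Counting independent sets up to the tree threshold. *STOC*, 2006.

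J. Zhang, H. Liang, and F. Bai. Approximating partition functions of the two-state spin system. *Inf. Process. Lett.*, 111, 2011.
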